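# Empirical Processes of Independence and the Efficiency Bound in the Conditional Koziol–Green Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the Koziol–Green model of random censoring is worth when its censoring parameter depends on a covariate. We consider $N$ observations at a regular fixed design. Their lifetime distributions agree up to $o(N^{-1/2})$, and their probabilities of being uncensored lie in a shrinking neighbourhood of a constant and have a given modulus of continuity. Outside threshold cases, the modulus defines an index $k\in\{1,2,\dots,\infty\}$. We find the exact local asymptotic minimax bound for estimating the lifetime distribution, in closed form in terms of the Laguerre polynomial $L_k$. For $k=1$ it is the Abdushukurov–Cheng–Lin bound. For $k=\infty$ it is the Kaplan–Meier–Beran bound, so the model gives no advantage although it holds exactly. For known finite $k$ the bound is attained by correcting the Nelson–Aalen estimator with a new empirical process of independence, which also gives an asymptotically distribution-free test of the model.

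**Keywords:** empirical processes, random censoring, covariates, semiparametric efficiency, Laguerre polynomials.

## 1. Introduction and preliminaries

Empirical processes of independence of a random variable and an event were studied by Abdushukurov and Kakadjanova [1]. Abdushukurov and Abdikalikov [2] carried them over to fixed design regression in order to test the Koziol–Green model [3]. The reason for wanting such a test is efficiency. In this model the estimator of Abdushukurov, Cheng and Lin (ACL, see [4,5]) has a smaller asymptotic variance than the Kaplan–Meier estimator. Its conditional version [6] improves in the same way on Beran's estimator [7]. This leads to the question, raised in [2], of when the advantage can be used.

Without covariates the answer is known. The Kaplan–Meier estimator is efficient in the general model [8], and the ACL estimator is efficient in the submodel (see [9]). With covariates, the results of [2,6] assume that the censoring parameter is a smooth function of the covariate. Beran's estimator does not need this.

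We show that validity of the model does not settle the question. Let $a$ be the largest permitted change of the probability of being uncensored between neighbouring design points. Let $k\ge1$ be such that $a^{k+1}\ll N^{-1/2}$ and, if $k\geq2$, $N^{-1/2}\ll a^k$. Under conditions (C1)–(C3) below, the minimax asymptotic variance for the cumulative hazard $\Lambda(t)$ is $\sigma_k^2(y)/N$, where $p$ is the limiting probability of being uncensored, $y=\Lambda(t)/p$ and

$$
\sigma_k^2(y)=p(e^y-1)-p(1-p)\,e^y\int_0^y e^{-v}L_k(v)^2\,dv. \tag{1}
$$

The first term is Beran's variance. The second is the whole advantage of the model. It equals the ACL advantage for $k=1$ and decreases in steps to zero as $k\to\infty$. Theorem 3.1 proves this for the entire distribution function on a bounded interval. Theorems 2.1 and 2.2 give the corresponding results for testing.

Several earlier ideas enter the proofs. Orthogonality to higher derivatives of a likelihood is used for incidental parameters in [10,11]. The removal of nuisance bias by products of independent residuals is related to higher order influence functions [12]. Random perturbations at the scale of a fixed design, with prescribed moments, are used for lower bounds in [13]. It is known that information bounds can fail for lack of smoothness [14]. The operator $S$ below is a form of Khmaladze's transformation [15], and the connection of its iterates with Laguerre polynomials is known from [16]. To our knowledge, the bound (1) and the statistics attaining it are new.

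At design points $x_1,\dots,x_N$, let $T_i$ be lifetimes and $C_i$ censoring times, all independent. The distribution function (d.f.) $F_i$ of $T_i$ is continuous, $F_i(0)=0$, and $\Lambda_i=-\log(1-F_i)$. We observe $Z_i=\min(T_i,C_i)$ and $\delta_i=I(T_i\le C_i)$. The Koziol–Green hypothesis $\mathcal H$ is

$$
\mathsf P(C_i>t)=(1-F_i(t))^{\beta_i},\qquad \beta_i>0.
$$

Put $p_i=1/(1+\beta_i)$. Under $\mathcal H$, the variables $Z_i$ and $\delta_i$ are independent, $\mathsf E\delta_i=p_i$, and $\Lambda_i(Z_i)$ is exponential with mean $p_i$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2([0,\infty),e^{-v}dv)$. The Laguerre polynomials $L_0=1,\ L_1=1-v,\dots$ form an orthonormal basis. Let $\Pi_k$ be the projection onto polynomials of degree less than $k$, with $\Pi_\infty=I$. Define

$$
Jg(v)=\int_0^v g(s)\,ds,\qquad S=I-J,\qquad \varphi_y(v)=e^vI(v\le y).
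$$

Since $SL_j=L_{j+1}$, the operator $S$ is an isometry and $S^kS^{*k}=I-\Pi_k$. Also $J^*g(v)=e^v\int_v^\infty g(s)e^{-s}ds$. Hence $S^*$ maps $e^vK(y-v)I(v\le y)$ to $e^v(SK)(y-v)I(v\le y)$, and

$$
S^{*k}\varphi_y(v)=e^vL_k(y-v)I(v\le y),\qquad \langle\varphi_y,L_j\rangle=L_j(y)-L_{j+1}(y). \tag{2}
$$

Finally, if $U$ is exponential with mean $p_i$ and $g$ has polynomial growth, Fubini's theorem gives

$$
\mathsf E\,Jg(U)=p_i\,\mathsf E\,g(U). \tag{3}
$$

So integration acts on expectations exactly as multiplication by an indicator with mean $p_i$. Our process is built on this identity.

## 2. Asymptotic results

Fix $p\in(0,1)$ and a continuous d.f. $F_0$ with $F_0(0)=0$ and cumulative hazard $\Lambda_0$. Fix also a concave increasing modulus of continuity $\omega$. The design points lie in a metric space and may depend on $N$. We assume the following.

**(C1)** For $i\ne j$, $\operatorname{dist}(x_i,x_j)\ge\varepsilon_N$. For all $i<N$, $\operatorname{dist}(x_i,x_{i+1})\le C_0\varepsilon_N$.

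**(C2)** $|p_i-p_j|\le\omega(\operatorname{dist}(x_i,x_j))$ and $|p_i-p|\le r_N$ for all $i,j$.

**(C3)** The d.f. $F$ to be estimated has a cumulative hazard $\Lambda$ with $|d\Lambda/d\Lambda_0-1|\le r_N$ and $|d\Lambda_i/d\Lambda-1|\le\rho_N$ for all $i$.

Here $a=a_N=\omega(\varepsilon_N)$, and we require

$$
a_N\le r_N\to0,\qquad \sqrt N\,r_N\to\infty,\qquad \sqrt N\,\rho_N\to0 .
$$

Let $\mathcal P_N$ be the set of all models that satisfy $\mathcal H$, (C2) and (C3). Lower bounds will use the first of the next two conditions, and upper bounds the second.

**(A$_k$)** Either $k=1$, or $\sqrt N a^k\to\infty$.

**(B$_k$)** $\sqrt N a^{k+1}\to0$.

Condition (A$_\infty$) means that (A$_k$) holds for all $k$, and (B$_\infty$) is void.

Two examples with $\omega(x)=Lx^\alpha$, $0<\alpha\le1$, should be kept in mind.

*Estimation at a covariate value $x$.* Take $n$ points in $[0,1]$ with spacings of order $1/n$, as in [2]. Keep the $N$ points within $h=n^{-\gamma}$ of $x$, where $1/3<\gamma<1$. Put $F=F_x$ and $p=p_x$, and suppose that $|d\Lambda_{x'}/d\Lambda_x-1|\le L|x'-x|$. Then (A$_k$) and (B$_k$) hold with $k=\max\{1,\lfloor(1-\gamma)/(2\alpha)\rfloor\}$. Our lower bounds concern all procedures based on this window.

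*A common lifetime distribution.* Take a full grid of $N$ points in $[0,1]^d$, numbered along a path through neighbours, and $\rho_N=0$. Then $k=\max\{1,\lfloor d/(2\alpha)\rfloor\}$. For Lipschitz censoring, $k\ge2$ as soon as $d\ge5$.

In both formulas we exclude the cases in which the ratio is an integer greater than 1. If instead $\omega(x)$ behaves like $1/\log(1/x)$ near zero, then $k=\infty$ in both examples.

Below, $C$ denotes constants that do not depend on $N$ or on the model in $\mathcal P_N$. We take $N$ so large that $0.8p\le p_i\le1.2p$. By (C1) and (C2),

$$
|p_i-p_j|\le C|i-j|\,a. \tag{4}
$$

Put

$$
U_i=\Lambda(Z_i),\qquad V_i=U_i/p,\qquad y_0(t)=\Lambda_0(t)/p,\qquad H(t)=1-e^{-y_0(t)}.
$$

Let $P_0$ be the law of an independent pair $(V,\delta)$, where $V$ is standard exponential and $\mathsf E\delta=p$. Write

$$
\mathbb G_Nf=N^{-1/2}\sum_{i=1}^N\big(f(V_i,\delta_i)-\mathsf Ef(V_i,\delta_i)\big).
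$$

Call a class of functions *piecewise* if its members have the form $I(v\le y)f_1+I(v>y)f_2$. Here $v$ is a real coordinate of the observation, $y\in[0,\infty]$, and $f_1,f_2$ belong to a fixed space of finite dimension. Such a class is VC-subgraph, with an index bounded in terms of that dimension.

**Lemma 2.1** ([17], Theorems 2.6.7, 2.11.1 and 2.14.1). *(a) For independent observations $O_i$ and a piecewise class with envelope $\Psi$,*

$$
\mathsf E\sup_f\Big|\sum_i\big(f(O_i)-\mathsf Ef(O_i)\big)\Big|\le C\Big(\sum_i\mathsf E\Psi^2(O_i)\Big)^{1/2}.
$$

*(b) Consider models in $\mathcal P_N$ with all $F_i=F$. On a piecewise class whose envelope is polynomial in $v$, the process $\mathbb G_N$ converges weakly to the $P_0$-Brownian bridge.*

The symmetrization proof of (a) in [17] does not use identical distributions. In (b), the densities of $(V_i,\delta_i)$ with respect to $P_0$ tend to 1, uniformly in $i$, and are bounded by $Ce^{v/6}$. This gives the Lindeberg condition and the uniform convergence of covariances.

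Let $\Lambda_N$ be the Nelson–Aalen estimator,

$$
\Lambda_N(t)=\sum_{i:\,Z_i\le t}\frac{\delta_i}{\#\{j:Z_j\ge Z_i\}} .
$$

Let $\tilde\Lambda$ be the same estimator computed from the first $N_0=\lceil N/\log N\rceil$ observations only. Note that $\tilde\Lambda\le1+\log N$.

**Lemma 2.2.** *(a) Replacing every $F_i$ by $F$ changes the law of the sample by $o(1)$ in total variation, uniformly over $\mathcal P_N$.*

*(b) If all $F_i=F$ and $\kappa=3/(4p)$, then*

$$
D=\sup_t e^{-\kappa\Lambda(t)}|\tilde\Lambda(t)-\Lambda(t)|=O_P(N_0^{-1/2}).
$$

*Proof.* (a) The hazard of $Z_i$ is multiplied by a factor within $\rho_N$ of 1, and the law of $\delta_i$ is unchanged. So the Kullback–Leibler divergence between the two samples is at most $CN\rho_N^2\to0$.

(b) Use the time scale $u=\Lambda(t)$, in which uncensored events have hazard 1. Let $Y(u)$ be the number at risk among the first $N_0$ observations, and let $U^*$ be their largest $U_i$. Then $\tilde\Lambda(u)-u\wedge U^*$ is a martingale with variance $\int_0^u\mathsf E[I(Y>0)/Y]\,ds$.

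Put $\pi(u)=e^{-u/(0.8p)}$. The variable $Y(u)$ is stochastically larger than a binomial variable with parameters $N_0$ and $\pi(u)$. Therefore

$$
\mathsf E\frac{I(Y(u)>0)}{Y(u)}\le\frac2{N_0\pi(u)},\qquad \mathsf E(u-U^*)_+\le ue^{-N_0\pi(u)}\le \frac{u}{\sqrt{N_0\pi(u)}} .
$$

By Doob's inequality,

$$
\mathsf E\sup_{s\le u}|\tilde\Lambda(s)-s|\le C(1+u)e^{u/(1.6p)}N_0^{-1/2}.
$$

Multiply by $e^{-\kappa(u-1)}$ and sum over integers $u\ge1$. $\square$

We now define the empirical process of independence of order $k<\infty$. Under (B$_k$), choose integers $m=m_N$ such that

$$
m\to\infty,\qquad m\le\log N,\qquad \sqrt N(ma)^{k+1}\to0 .
$$

For $i>N_0+(k+1)m$, split the $(k+1)m$ indices preceding $i$ into $k+1$ groups of size $m$. Let $\bar\delta_{i0},\dots,\bar\delta_{ik}$ be the averages of the indicators over these groups. With $e_j$ the elementary symmetric polynomial of degree $j$, put

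$$
c_{il}=(-1)^l(\delta_i-\bar\delta_{i0})\,e_{k-l}(\bar\delta_{i1},\dots,\bar\delta_{ik}),\qquad 0\le l\le k,
$$

$$
R_0(z,t)=I(z\le t),\qquad R_l(z,t)=\frac{\tilde\Lambda(z)^l-\big(\tilde\Lambda(z)-\tilde\Lambda(z\wedge t)\big)^l}{l!}\quad(l\ge1).
$$

With $\hat p=N^{-1}\sum_i\delta_i$, define

$$
\Delta_N(t)=\frac1{\hat p^{\,k}\sqrt N}\sum_{i>N_0+(k+1)m}\ \sum_{l=0}^kc_{il}R_l(Z_i,t). \tag{5}
$$

Throughout, $B$ denotes a standard Brownian motion.

**Theorem 2.1.** *Assume (C1) and (B$_k$) with $k<\infty$. Along every sequence of models in $\mathcal P_N$,*

$$
\Delta_N\Rightarrow\sqrt{p(1-p)}\,B(H(\cdot))\quad\text{in }\ell^\infty[0,\infty).
$$

*If all $F_i=F$, then, uniformly in $t$ and with $y=\Lambda(t)/p$,*

$$
\Delta_N(t)=\mathbb G_N\big[(\delta-p)S^kI_{[0,y]}\big]+o_P(1). \tag{6}
$$

*Proof.* By Lemma 2.2(a) we may assume that all $F_i=F$. Since $S$ is an isometry, the main term of (6) has limiting covariance $p(1-p)(1-e^{-y\wedge y'})$. So the weak convergence follows from (6) and Lemma 2.1(b), and it remains to prove (6).

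Put $u=\Lambda(t)$ and $H_i(u)=1-e^{-u/p_i}$. Replacing $\tilde\Lambda$ by $\Lambda$ turns $R_l(Z_i,t)$ into

$$
\Gamma_l(U_i,u)=(J^lI_{[0,u]})(U_i).
$$

By (3), $\mathsf E\Gamma_l(U_i,u)=p_i^lH_i(u)$. The double sum in (5) is thus $A_1+A_2+A_3$, where

$$
A_1=\sum_{i,l}c_{il}(R_l-\Gamma_l),\qquad A_2=\sum_iX_iH_i(u),\qquad A_3=\sum_{i,l}c_{il}\big(\Gamma_l-p_i^lH_i(u)\big),
$$

and

$$
X_i=\sum_lc_{il}p_i^l=(\delta_i-\bar\delta_{i0})\prod_{r=1}^k(\bar\delta_{ir}-p_i).
$$

We shall use that the $\delta_i$ are independent of all the $U_j$. We shall also use that $a=o(N^{-1/(2k+2)})$, by (B$_k$).

*The term $A_1$.* Condition on the first $N_0$ observations. By Lemma 2.2(b) we may assume that $D\le N^{-1/2}\log N$. For all $t$,

$$
|R_l(Z_i,t)-\Gamma_l(U_i,u)|\le\Psi_i:=C\min(De^{\kappa U_i},1)(\log N+U_i)^k .
$$

Since $\kappa<1/(1.2p)$, we have $\mathsf E\Psi_i\le CD\log^kN$ and $\mathsf E\Psi_i^2\le CD\log^{2k}N$. By (4), $|\mathsf Ec_{il}|\le Cma$. Hence

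$$
\sup_t|\mathsf EA_1|\le C\sqrt N\,ma\log^{k+1}N=o(\sqrt N).
$$

Split the indices into residue classes modulo $(k+1)m+1$. Within each class the pairs $(c_{il},U_i)$ are independent. The summands form a piecewise class, because for $U_i\le u$ and for $U_i>u$ the difference $R_l-\Gamma_l$ is a polynomial of degree at most $k$ in $\tilde\Lambda(Z_i)$ and $U_i$. Lemma 2.1(a) gives

$$
\mathsf E\sup_t|A_1-\mathsf EA_1|\le C(mND\log^{2k}N)^{1/2}=o(\sqrt N).
$$

*The term $A_2$.* We have $H_i(u)=\int_0^up_i^{-1}e^{-s/p_i}ds$, and the integrand is at most $Ce^{-s}$. So for any integrable variables $W_i$,

$$
\mathsf E\sup_u\Big|\sum_iW_iH_i(u)\Big|\le C\sup_{|\gamma_i|\le1}\mathsf E\Big|\sum_i\gamma_iW_i\Big|, \tag{7}
$$

where the $\gamma_i$ are constants.

For fixed $i$, the variables $\bar\delta_{ir}-p_i$, $0\le r\le k$, are independent. Their means are $O(ma)$ and their second moments are $O(1/m)$. Write $X_i=X_i'+X_i''$, where

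$$
X_i'=(\delta_i-p_i)\prod_{r=1}^k(\bar\delta_{ir}-p_i),\qquad X_i''=-\prod_{r=0}^k(\bar\delta_{ir}-p_i).
$$

The $X_i'$ are martingale differences with variances $O(m^{-k})$. The $X_i''$ are $(k+1)m$-dependent, with means $O((ma)^{k+1})$ and second moments $O(m^{-k-1})$. By (7),

$$
\mathsf E\sup_u|A_2|\le C\big(\sqrt{Nm^{-k}}+N(ma)^{k+1}\big)=o(\sqrt N).
$$

*The term $A_3$.* Uniformly in $i$,

$$
\mathsf E\Big(c_{il}-(-1)^l\tbinom kl p^{k-l}(\delta_i-p)\Big)^2\to0 .
$$

Apply Lemma 2.1(a) conditionally on all the indicators. It shows that $c_{il}$ can be replaced by this limit at a uniform cost of $o_P(\sqrt N)$. Put $f_y=S^kI_{[0,y]}$. Then

$$
\sum_l(-1)^l\tbinom klp^{-l}\Gamma_l(U_i,u)=f_y(V_i),\qquad \mathsf Ef_y(V_i)=(1-p_i/p)^kH_i(u).
$$

Therefore

$$
A_3=p^k\sum_i(\delta_i-p)\big(f_y(V_i)-\mathsf Ef_y(V_i)\big)+o_P(\sqrt N).
$$

The last sum differs from the centred sum of the variables $(\delta_i-p)f_y(V_i)$ by

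$$
\sum_i(\delta_i-p_i)(1-p_i/p)^kH_i(u).
$$

By (7) this is uniformly $O_P(r_N^k\sqrt N)$. By Lemma 2.1(a), the $o(N)$ indices omitted in (5) contribute $o_P(\sqrt N)$ to the centred sum. Since $\hat p\to p$ in probability, (6) follows. $\square$

**Remark 2.1.** The statistic $\sup_t|\Delta_N(t)|/\sqrt{\hat p(1-\hat p)}$ converges in law to $\sup_{0\le s\le1}|B(s)|$. It therefore gives a test of $\mathcal H$ whose asymptotic level is uniform over $\mathcal P_N$.

The process (5) uses only functions orthogonal to the polynomials of degree less than $k$. We show next that this loss is unavoidable. Let $w$ be a measurable function of polynomial growth. Define the alternatives $\mathcal P_N(w)$ as follows. Take a model in $\mathcal P_N$ with all $F_i=F$, keep the law of each $Z_i$, and put

$$
\operatorname{logit}\mathsf P(\delta_i=1\mid Z_i)=\operatorname{logit}p_i+N^{-1/2}w(V_i). \tag{8}
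$$

**Lemma 2.3.** *Assume (C1) and (A$_k$) with $k<\infty$. For bounded measurable $b$, a polynomial $q$ of degree less than $k$, and $w$ as above, there are laws $Q_N^{b,q,w}$ of the sample with the following properties for large $N$.*

*(a) $Q_N^{b,q,0}$ is a mixture of models in $\mathcal P_N$, all of which have*

$$
d\Lambda=\big(1+N^{-1/2}b(\Lambda_0/p)\big)d\Lambda_0. \tag{9}
$$

*The law $Q_N^{0,0,w}$ is a mixture of models in $\mathcal P_N(w)$.*

*(b) Under $Q_N^{0,0,0}$, any finitely many of the variables $\log(dQ_N^{b,q,w}/dQ_N^{0,0,0})$ converge jointly in law to $\mathbb W(s)-\frac12P_0s^2$. Here $\mathbb W$ is the isonormal process on $L^2(P_0)$, and*

$$
s=S\big(b+(1-p)q\big)+(\delta-p)(w-q). \tag{10}
$$

*Proof.* Put $\beta=(1-p)/p$. When $\Lambda_i=\Lambda_0$ and $\beta_i=\beta$, the pair $(\Lambda_0(Z_i),\delta_i)$ has density

$$
f_\beta(u,\delta)=\beta^{1-\delta}e^{-(1+\beta)u}.
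$$

With $v=u/p$ and $q_j(v)=j(-pv)^{j-1}/\beta$, direct differentiation gives

$$
\frac{\partial_\beta^jf_\beta}{f_\beta}=(-u)^j+\frac{(1-\delta)j(-u)^{j-1}}\beta=(1-p)Sq_j(v)-(\delta-p)q_j(v). \tag{11}
$$

Write $q=\sum_{j=1}^k\theta_jq_j$. Choose polynomials $g_2,\dots,g_k$ such that

$$
\tfrac12\int_{-1}^1g_j(\xi)\xi^l\,d\xi=I(j=l),\qquad 0\le l\le k .
$$

Let $\xi_1,\dots,\xi_N$ be independent, with density

$$
\frac12\Big(1+N^{-1/2}\sum_{j=2}^k\theta_j\,j!\,(a/2)^{-j}g_j(\xi)\Big),\qquad |\xi|\le1 .
$$

By (A$_k$), this is a probability density for large $N$. Given the $\xi_i$, put

$$
\beta_i=\beta+\theta_1N^{-1/2}+a\xi_i/2 ,
$$

take all $\Lambda_i$ equal to the $\Lambda$ of (9), and apply the tilt (8) with argument $\Lambda_0(Z_i)/p$. Let $Q_N^{b,q,w}$ be the resulting marginal law of the sample.

For every value of the $\xi_i$ we have $|p_i-p_j|\le a$ and, for large $N$, $|p_i-p|\le r_N$. By (C1), condition (C2) holds. Condition (C3) holds because $\sqrt Nr_N\to\infty$. This proves (a).

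Under $Q_N^{b,q,w}$ the observations are independent and identically distributed. Let $f_N$ be their density, and let $f_N^0$ correspond to $(0,0,0)$. We expand $\sqrt N(f_N-f_N^0)/f_\beta$ at a fixed point $(u,\delta)$.

- The perturbation (9) contributes $b-Jb=Sb$ in the limit.
- The tilt (8) contributes $(\delta-p)w$.
- The shift of $\beta$ contributes $\theta_1\partial_\beta f_\beta/f_\beta$.
- For the term containing $g_j$, use Taylor's formula of order $k$ in $a\xi/2$. By the choice of $g_j$, only the power $j$ survives, and the remainder is $O(a^{k+1-j})$. So this term contributes $\theta_j\partial_\beta^jf_\beta/f_\beta$.

By (11), the sum of these limits is $s$. For each $c>0$ and large $N$, all derivatives used here are bounded by $Ce^{cu}f_\beta$. Moreover, $f_N^0/f_\beta$ tends to 1 and lies between $e^{-au}/2$ and $2e^{au}$.

It follows that $s_N=\sqrt N(f_N/f_N^0-1)$ tends to $s$ pointwise, and that $|s_N|\le Ce^{cu}$ with $c$ as small as we wish. Under $f_N^0$, the variables $s_N$ have mean zero and bounded third absolute moments. Their covariances converge to those of the functions $s$ under $P_0$. Expanding $\sum_i\log(1+N^{-1/2}s_N)$ and applying Lyapunov's theorem proves (b). $\square$

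**Theorem 2.2.** *Assume (C1), and let $w$ be measurable and of polynomial growth.*

*(a) If (B$_k$) holds with $k<\infty$, then along every sequence of models in $\mathcal P_N(w)$,*

$$
\Delta_N(t)\Rightarrow\sqrt{p(1-p)}\,B(H(t))+p(1-p)\int_0^{y_0(t)}S^{*k}w(v)\,e^{-v}dv. \tag{12}
$$

*(b) Let (A$_k$) hold, $1\le k\le\infty$. If tests $\chi_N$ satisfy $\limsup_N\sup_{\mathcal P_N}\mathsf E\chi_N\le\eta$ with $0<\eta<1$, then*

$$
\limsup_N\inf_{\mathcal P_N(w)}\mathsf E\chi_N\le\Phi\Big(\Phi^{-1}(\eta)+\sqrt{p(1-p)}\,\|w-\Pi_kw\|\Big), \tag{13}
$$

*where $\Phi$ is the standard normal d.f.*

*Proof.* (a) The log-likelihood ratio of (8) with respect to the untilted model is

$$
N^{-1/2}\sum_i(\delta_i-p_i)w(V_i)-\tfrac12p(1-p)\|w\|^2+o_P(1).
$$

It is asymptotically jointly normal with the main term of (6), with covariance $p(1-p)\langle S^kI_{[0,y]},w\rangle$. Le Cam's third lemma gives (12).

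(b) Let $k<\infty$. Compare $Q_N^{0,0,w}$ with $Q_N^{b,q,0}$, where $q=-\Pi_kw$. By (10), the squared distance between their scores is

$$
\|b-(1-p)\Pi_kw\|^2+p(1-p)\|w-\Pi_kw\|^2 .
$$

The first term can be made arbitrarily small with a bounded $b$. Lemma 2.3 and the Neyman–Pearson lemma now give (13). For $k=\infty$, apply this to every finite $k$ and pass to the limit. $\square$

**Remark 2.2.** Since $\|S^{*k}w\|=\|w-\Pi_kw\|$, the right side of (13) is the power of the best test in the Gaussian experiment (12). Under (A$_k$) and (B$_k$), the process $\Delta_N$ therefore keeps all the information that can be used uniformly. If $w$ is a polynomial of degree less than $k$, no test has guaranteed power above its level. For $k=\infty$ this is so for every $w$.

## 3. Application to random censoring

We turn to the estimation of $F$. For $1\le k\le\infty$, define the function

$$
\psi_{k,y}(v,\delta)=p\,S\varphi_y(v)+(\delta-p)\,\Pi_k\varphi_y(v). \tag{14}
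$$

It has mean zero under $P_0$, and its two terms are orthogonal. By (2), the centred Gaussian process with covariance $P_0\psi_{k,y}\psi_{k,y'}$ is, for finite $k$,

$$
G_k(y)=p\,B(e^y-1)+\sqrt{p(1-p)}\sum_{j=0}^{k-1}\zeta_j\big(L_j(y)-L_{j+1}(y)\big).
$$

Here the $\zeta_j$ are standard normal variables, independent of each other and of $B$. For $k=\infty$ it is $G_\infty(y)=\sqrt p\,B(e^y-1)$. The variance of $G_k(y)$ is

$$
p\|\varphi_y\|^2-p(1-p)\|S^{*k}\varphi_y\|^2,
$$

which by (2) equals (1).

For $k<\infty$, put $\hat V=\Lambda_N/\hat p$ and

$$
\hat\Lambda_k(t)=\Lambda_N(t)-\frac1{\sqrt N}\int_{[0,t]}e^{\hat V(s)}L_k\big(\hat V(t)-\hat V(s)\big)\,d\Delta_N(s). \tag{15}
$$

Put also $\hat\Lambda_\infty=\Lambda_N$ and $\hat F_k=1-e^{-\hat\Lambda_k}$. Then $\hat F_\infty$ is asymptotically equivalent to Beran's estimator with equal weights.

Fix $t_0$ with $F_0(t_0)<1$ and a nonempty set $\mathcal T\subset[0,t_0]$. Let $\ell$ be a bounded, continuous, nondecreasing and nonnegative loss function on $[0,\infty)$. For an estimator $F^*$, define

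$$
\mathcal R_N(F^*)=\sup_{\mathcal P_N}\mathsf E\,\ell\Big(\sqrt N\sup_{t\in\mathcal T}|F^*(t)-F(t)|\Big),
$$

$$
\mathcal R^{(k)}=\mathsf E\,\ell\Big(\sup_{t\in\mathcal T}(1-F_0(t))\,|G_k(y_0(t))|\Big).
$$

**Theorem 3.1.** *Assume (C1), and let $1\le k\le\infty$.*

*(a) Under (A$_k$), $\ \liminf_N\inf_{F^*}\mathcal R_N(F^*)\ge\mathcal R^{(k)}$, where the infimum is over all estimators.*

*(b) Under (B$_k$), along every sequence of models in $\mathcal P_N$,*

$$
\sqrt N(\hat F_k-F)\Rightarrow(1-F_0)\,G_k(y_0(\cdot))\quad\text{in }\ell^\infty[0,t_0].
$$

*In particular, if both conditions hold,*

$$
\lim_N\inf_{F^*}\mathcal R_N(F^*)=\lim_N\mathcal R_N(\hat F_k)=\mathcal R^{(k)} .
$$

*Proof.* (a) First let $k<\infty$ and let $\mathcal T$ be finite. All components of $Q_N^{b,q,0}$ have the same $F$. So the risk under this mixture is at most $\mathcal R_N(F^*)$.

By Lemma 2.3, these mixtures form a locally asymptotically normal family. Its scores are

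$$
s=S(b+(1-p)q)-(\delta-p)q ,
$$

and they form a linear space. By (9), with $y=y_0(t)$,

$$
\sqrt N\big(\Lambda(t)-\Lambda_0(t)\big)=p\int_0^yb(v)\,dv=p\langle\varphi_y,b\rangle .
$$

On the other hand, $S$ is an isometry and $\Pi_kq=q$. Hence

$$
P_0(\psi_{k,y}s)=p\langle\varphi_y,b+(1-p)q\rangle-p(1-p)\langle\Pi_k\varphi_y,q\rangle=p\langle\varphi_y,b\rangle .
$$

The function $\psi_{k,y}$ also lies in the closure of the scores. To see this, take $q=-\Pi_k\varphi_y$ and let $b$ tend in $L^2$ to $p\varphi_y+(1-p)\Pi_k\varphi_y$.

Thus $\psi_{k,y}$ is the efficient influence function for $\Lambda(t)$, and $(1-F_0(t))\psi_{k,y}$ is the one for $F(t)$. The local asymptotic minimax theorem ([17], Theorem 3.11.5) applies to a locally asymptotically normal family, a differentiable parameter and a subconvex loss. It bounds the limiting maximal risk from below by the expected loss of the centred Gaussian vector with the covariance of the efficient influence functions. This is the assertion for finite $\mathcal T$ and $k$.

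For $k=\infty$, let a finite $k$ tend to infinity and use $\Pi_k\varphi_y\to\varphi_y$. For general $\mathcal T$, use finite subsets increasing to a dense subset, together with the continuity of $G_k$.

(b) By Lemma 2.2(a) we may assume that all $F_i=F$. In the time scale $u=\Lambda(t)$, the processes

$$
M_i(u)=\delta_iI(U_i\le u)-U_i\wedge u
$$

are orthogonal martingales, whatever the $p_i$. The proportion at risk converges uniformly in probability to $e^{-u/p}$. The martingale representation of the Nelson–Aalen estimator and Lenglart's inequality ([18], Section IV.1) give, uniformly in $t\le t_0$,

$$
\sqrt N(\Lambda_N-\Lambda)(t)=N^{-1/2}\sum_i\int_0^{\Lambda(t)}e^{s/p}dM_i(s)+o_P(1).
$$

With $y=\Lambda(t)/p$, the $i$th integral is $\delta_i\varphi_y(V_i)-pJ\varphi_y(V_i)=\psi_{\infty,y}(V_i,\delta_i)$, and it has mean zero. Hence

$$
\sqrt N(\Lambda_N-\Lambda)(t)=\mathbb G_N\psi_{\infty,y}+o_P(1). \tag{16}
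$$

Now let $k<\infty$. Write $\hat K_t(s)$ for the integrand in (15), and $K_t(s)$ for the same expression with $\Lambda/p$ in place of $\hat V$. By (16), $\hat K_t-K_t\to0$ in probability, uniformly in $s\le t\le t_0$. The total variations of these functions in $s$ are $O_P(1)$, uniformly in $t$.

By Theorem 2.1, the process $\Delta_N$ can be approximated uniformly, with probability close to 1, by step functions on a fixed finite partition. Integration by parts then shows that

$$
\sup_{t\le t_0}\Big|\int_{[0,t]}(\hat K_t-K_t)\,d\Delta_N\Big|=o_P(1).
$$

By (2), $K_t$ corresponds to the function $S^{*k}\varphi_y$. This function is an integral of the indicators $I_{[0,y']}$, $y'\le y$, with respect to a signed measure whose total variation is bounded uniformly in $t\le t_0$. Integrating (6) with respect to this measure gives

$$
\int_{[0,t]}K_t\,d\Delta_N=\mathbb G_N\big[(\delta-p)S^kS^{*k}\varphi_y\big]+o_P(1)=\mathbb G_N\big[(\delta-p)(I-\Pi_k)\varphi_y\big]+o_P(1).
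$$

Subtracting this from (16), we obtain

$$
\sqrt N(\hat\Lambda_k-\Lambda)(t)=\mathbb G_N\psi_{k,y}+o_P(1)
$$

uniformly in $t\le t_0$. For $k=\infty$ this is (16) itself.

The functions $\psi_{k,y}$ with bounded $y$ form a piecewise class with a polynomial envelope. Also $\Lambda/p\to y_0$ uniformly on $[0,t_0]$. Lemma 2.1(b) and the delta method give the weak convergence. It holds along every sequence of models, and $\ell$ is bounded and continuous. Therefore $\mathcal R_N(\hat F_k)\to\mathcal R^{(k)}$. $\square$

**Remark 3.1.** For $k=1$, formula (1) gives $p^2(e^y-1)+p(1-p)y^2$, which is the variance of the ACL estimator of the cumulative hazard. In general,

$$
\sigma_{k+1}^2(y)-\sigma_k^2(y)=p(1-p)\big(L_k(y)-L_{k+1}(y)\big)^2,\qquad \sigma_k^2(y)\uparrow p(e^y-1).
$$

For $p=1/2$ and $y=1$, the ratios to Beran's variance are $0.79$, $0.86$ and $0.87$ for $k=1,2,3$. The advantage of the model is strictly positive for every finite $k$ and $y>0$. Under (A$_\infty$) it is zero.

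**Remark 3.2.** Under (A$_2$) the ACL estimator loses even its rate of convergence. Let $p_i=p(1\pm a/2)$ with alternating signs, and let all $F_i=F_0$. This model belongs to $\mathcal P_N$. The ACL estimator of $\Lambda(t)$ is $-\hat p\log(1-H_N(t))$, where $H_N$ is the empirical d.f. of the $Z_i$. A Taylor expansion shows that its error is

$$
\tfrac14\,pa^2\,y(1-y/2)+O(a^4)+O_P(N^{-1/2}).
$$

This is of larger order than $N^{-1/2}$ unless $y\in\{0,2\}$.

**Remark 3.3.** The lower bound covers every estimator, including those that first test $\mathcal H$ and then choose between the ACL and Beran estimators. The estimator (15) requires knowledge of $k$, and we do not claim adaptation to an unknown modulus. In a threshold case, where $\sqrt Na^k$ has a finite positive limit for some $k\ge2$, Theorem 3.1 places the limiting minimax risk between $\mathcal R^{(k-1)}$ and $\mathcal R^{(k)}$. We do not determine its exact value there.
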